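# FORWARD-BACKWARD SPLITTING AS A COMMON MINIMIZER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Combettes and Wajs on proximal forward-backward splitting. The setting is theirs: a sum of two proper lower semicontinuous convex functions on a Hilbert space attains its minimum, one of them has a $1/\beta$-Lipschitz gradient, the step sizes stay in a compact subset of $]0,2\beta[$, the relaxations stay in a compact subset of $]0,1]$, and the errors are absolutely summable. All the conclusions of the theorem are obtained, namely weak convergence, two summability properties, and the criteria for strong convergence. Moving an affine term from one function to the other makes every solution a minimizer of both. The theorem then follows from one expansion of a square and one decreasing real sequence. No result on maximal monotone operators, averaged operators, or quasi-Fejér sequences is invoked, and the smoothness inequality that is needed is proved directly.

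**Key words.** convex optimization, forward-backward algorithm, proximal gradient method, proximity operator, strong convergence, weak convergence

**AMS subject classifications.** 65K10, 90C25, 94A12

## 1. Introduction.

A signal is often estimated by minimizing the sum of a smooth term, which measures the fit to the data, and a nonsmooth term, which encodes prior knowledge. Constrained least-squares, sparse regularization, and geometry/texture decomposition are models of this kind. Combettes and Wajs [9] treated them as instances of the following problem, posed in a real Hilbert space $\mathcal H$.

**PROBLEM 1.1.** We are given $\beta\in\,]0,+\infty[$, a proper lower semicontinuous convex function $f_1\colon\mathcal H\to\,]-\infty,+\infty]$, and a differentiable convex function $f_2\colon\mathcal H\to\mathbb R$ whose gradient is $1/\beta$-Lipschitz. The task is to find a point in

$$G=\operatorname{Argmin}(f_1+f_2).\tag{1.1}$$

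Their main result, [9, Theorem 3.4], describes the behavior of an inexact, relaxed forward-backward algorithm when $G\neq\varnothing$. Its proof turns Problem 1.1 into a monotone inclusion, using the subdifferential sum rule, the maximal monotonicity of $\partial f_1$, and the Baillon–Haddad theorem [1]. It then calls on the theory of compositions of averaged operators of [5], which was later refined in [10]. The most direct proof known to us that covers the whole theorem is that of Combettes and Vũ [8, Theorem 4.1], and it too relies on maximal monotonicity and on quasi-Fejér theory. An elementary proof is given in [6], but for the exact, unrelaxed iteration in finite dimension.

The aim of this note is to prove the whole theorem from first principles. We start from a decomposition that Bredies and Lorenz [3] used to estimate rates of convergence. It writes $f_1+f_2-\min(f_1+f_2)$ as a sum $g_1+g_2$ of two *nonnegative* convex functions, so that $G$ is the set of their common zeros. It then suffices to drive $g_1$ and $g_2$ to zero separately, each at the points where the algorithm supplies one of its subgradients. The objective $f_1+f_2$ never has to be evaluated at an iterate.

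Section 2 contains two elementary lemmas. In Section 3, we carry out the reduction, prove the theorem, and compare the argument with earlier ones.

### 1.1. Notation.

The scalar product of $\mathcal H$ is $\langle\cdot\mid\cdot\rangle$ and its norm is $\|\cdot\|$. Weak and strong convergence are written $\rightharpoonup$ and $\to$, and $d_G$ is the distance to $G$. The class of proper lower semicontinuous convex functions from $\mathcal H$ to $]-\infty,+\infty]$ is $\Gamma_0(\mathcal H)$. For $\varphi\in\Gamma_0(\mathcal H)$ and $x\in\mathcal H$,

$$\partial\varphi(x)=\{v\in\mathcal H\mid(\forall y\in\mathcal H)\ \langle y-x\mid v\rangle+\varphi(x)\le\varphi(y)\},\tag{1.2}$$

and $\operatorname{prox}_\varphi x$ is the unique minimizer of $\varphi+\|x-\cdot\|^2/2$ [13].

Besides the existence of this minimizer, which is needed to state the algorithm, we take two basic facts for granted [2]:

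- A bounded sequence in $\mathcal H$ has a weakly convergent subsequence. It therefore converges weakly if it has only one weak sequential cluster point.
- Functions in $\Gamma_0(\mathcal H)$ are weakly lower semicontinuous.

## 2. Elements of convex analysis.

### 2.1. Minimizers and proximity operators.

**LEMMA 2.1.** *Let $\varphi\in\Gamma_0(\mathcal H)$, let $\psi\colon\mathcal H\to\mathbb R$ be differentiable, and let $p$ minimize $\varphi+\psi$. Then $-\nabla\psi(p)\in\partial\varphi(p)$.*

*Proof.* The value $\varphi(p)$ is finite. For $y\in\mathcal H$ and $t\in\,]0,1[$, minimality and convexity give

$$\psi(p)-\psi(p+t(y-p))\le\varphi(p+t(y-p))-\varphi(p)\le t\big(\varphi(y)-\varphi(p)\big).$$

Divide by $t$ and let $t\downarrow0$. $\square$

When $\varphi$ is real-valued and differentiable, the choice $\psi=-\varphi$ gives the usual inclusion $\nabla\varphi(p)\in\partial\varphi(p)$ at every $p$. For $\gamma>0$, the choice $\psi=\|x-\cdot\|^2/(2\gamma)$ gives

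$$p=\operatorname{prox}_{\gamma\varphi}x\quad\Rightarrow\quad(x-p)/\gamma\in\partial\varphi(p).\tag{2.1}$$

If also $q=\operatorname{prox}_{\gamma\varphi}y$, the two subgradient inequalities provided by (2.1) add up to $\|p-q\|^2\le\langle p-q\mid x-y\rangle$. Hence

$$\|\operatorname{prox}_{\gamma\varphi}x-\operatorname{prox}_{\gamma\varphi}y\|\le\|x-y\|.\tag{2.2}$$

### 2.2. Nonnegative smooth functions.

**LEMMA 2.2.** *Let $g\colon\mathcal H\to[0,+\infty[$ be convex and differentiable with a $1/\beta$-Lipschitz gradient, and suppose that $g(z)=0$. Let $x\in\mathcal H$ and $r=\nabla g(x)$. Then $\beta\|r\|^2\le\langle x-z\mid r\rangle$.*

*Proof.* For all $y$ and $h$ in $\mathcal H$,

$$g(y+h)-g(y)-\langle h\mid\nabla g(y)\rangle=\int_0^1\langle h\mid\nabla g(y+th)-\nabla g(y)\rangle\,dt\le\frac{\|h\|^2}{2\beta}.\tag{2.3}$$

Since $\nabla g(z)=0$ and $g(x-\beta r)\ge0$, the choices $(y,h)=(z,\beta r)$ and $(y,h)=(x,-\beta r)$ yield

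$$g(z+\beta r)\le\beta\|r\|^2/2\le g(x).$$

By convexity, $\langle z+\beta r-x\mid r\rangle\le g(z+\beta r)-g(x)\le0$. $\square$

## 3. Reduction and numerical solution of Problem 1.1.

We first recast Problem 1.1 as the search for a common minimizer.

**PROPOSITION 3.1.** *Suppose that $\bar z\in G$. Set $u=\nabla f_2(\bar z)$ and*

$$g_1=f_1-f_1(\bar z)+\langle\,\cdot-\bar z\mid u\rangle,\qquad g_2=f_2-f_2(\bar z)-\langle\,\cdot-\bar z\mid u\rangle.\tag{3.1}$$

*Then:*

- (i) *$g_1\ge0$, $g_2\ge0$, and $G=\{z\in\mathcal H\mid g_1(z)=g_2(z)=0\}$.*
- (ii) *For every $z\in G$, $-u\in\partial f_1(z)$ and $\nabla f_2(z)=u$.*

*Proof.* (i): We have $-u\in\partial f_1(\bar z)$ by Lemma 2.1, and $u\in\partial f_2(\bar z)$. These inclusions say that $g_1\ge0$ and $g_2\ge0$. Moreover, $g_1+g_2=f_1+f_2-\min(f_1+f_2)$ vanishes exactly on $G$.

(ii): By (i), $z$ minimizes both $g_1$ and $g_2$. Thus $0\in\partial g_1(z)$ and $\nabla g_2(z)=0$. $\square$

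Two of the strong convergence criteria involve the following property, which is [9, Condition 3.2].

**CONDITION 3.2.** *A function $\varphi\in\Gamma_0(\mathcal H)$ satisfies this condition on a set $X\subset\mathcal H$ when the following is true. If $y_n\rightharpoonup y\in X$, $v_n\to v\in\partial\varphi(y)$, and $v_n\in\partial\varphi(y_n)$ for every $n\in\mathbb N$, then a subsequence of $(y_n)_{n\in\mathbb N}$ converges strongly to $y$.*

We can now prove [9, Theorem 3.4], with its hypotheses and conclusions unchanged.

**THEOREM 3.3** (Combettes–Wajs). *In Problem 1.1, assume that $G\neq\varnothing$. Take real sequences $(\gamma_n)_{n\in\mathbb N}$, $(\lambda_n)_{n\in\mathbb N}$ and sequences $(a_n)_{n\in\mathbb N}$, $(b_n)_{n\in\mathbb N}$ in $\mathcal H$ for which*

$$0<\inf_n\gamma_n\le\sup_n\gamma_n<2\beta,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n\le1,\qquad\sum_n\big(\|a_n\|+\|b_n\|\big)<+\infty.$$

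*Starting from any $x_0\in\mathcal H$, iterate*

$$x_{n+1}=x_n+\lambda_n\Big(\operatorname{prox}_{\gamma_nf_1}\big(x_n-\gamma_n(\nabla f_2(x_n)+b_n)\big)+a_n-x_n\Big).\tag{3.2}$$

*Then:*

- (i) *$x_n\rightharpoonup x$ for some $x\in G$.*
- (ii) *$\sum_n\|\nabla f_2(x_n)-\nabla f_2(x)\|^2<+\infty$.*
- (iii) *$\sum_n\|\operatorname{prox}_{\gamma_nf_1}(x_n-\gamma_n\nabla f_2(x_n))-x_n\|^2<+\infty$.*
- (iv) *$x_n\to x$ if and only if $\liminf d_G(x_n)=0$. Moreover, each of the following implies that $x_n\to x$:*
  - (a) *$G$ has nonempty interior.*
  - (b) *Condition 3.2 holds for $f_1$ on $G$.*
  - (c) *Condition 3.2 holds for $f_2$ on $G$.*

*Proof.* Let $u$, $g_1$, and $g_2$ be as in Proposition 3.1. Choose $\varepsilon>0$ such that $\varepsilon\le\gamma_n\le2\beta-\varepsilon$ and $\varepsilon\le\lambda_n$ for every $n$. Set

$$y_n=\operatorname{prox}_{\gamma_nf_1}\big(x_n-\gamma_n\nabla f_2(x_n)\big),\qquad r_n=\nabla f_2(x_n)-u,\qquad s_n=\frac{x_n-y_n}{\gamma_n}-r_n.\tag{3.3}$$

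Then $r_n=\nabla g_2(x_n)$. By (2.1), $s_n-u\in\partial f_1(y_n)$, that is, $s_n\in\partial g_1(y_n)$.

Let $z\in G$. Since $g_1(z)=g_2(z)=0$, (1.2) gives

$$0\le g_1(y_n)\le\langle y_n-z\mid s_n\rangle\qquad\text{and}\qquad0\le g_2(x_n)\le\langle x_n-z\mid r_n\rangle.\tag{3.4}$$

Take squared norms in the identity $x_n-z-\gamma_nr_n=y_n-z+\gamma_ns_n$, and then use Lemma 2.2 and (3.4). This yields

$$\begin{aligned}\Delta_n(z)&:=\|x_n-z\|^2-\|y_n-z\|^2\\&=2\gamma_n\langle x_n-z\mid r_n\rangle-\gamma_n^2\|r_n\|^2+2\gamma_n\langle y_n-z\mid s_n\rangle+\gamma_n^2\|s_n\|^2\\&\ge\gamma_n(2\beta-\gamma_n)\|r_n\|^2+\gamma_n^2\|s_n\|^2\\&\ge\varepsilon^2\big(\|r_n\|^2+\|s_n\|^2\big).\end{aligned}\tag{3.5}$$

In particular, $\delta_n:=\|x_n-z\|-\|y_n-z\|\ge0$. Next, by (3.2) and (2.2),

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n+e_n,\quad\text{where}\quad\|e_n\|\le\|a_n\|+2\beta\|b_n\|.\tag{3.6}$$

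The tails $\tau_n=\sum_{k\ge n}\|e_k\|$ are therefore finite and tend to $0$, and the triangle inequality gives

$$\|x_{n+1}-z\|+\tau_{n+1}\le\|x_n-z\|+\tau_n-\varepsilon\delta_n.\tag{3.7}$$

Thus $\|x_n-z\|+\tau_n$ decreases to a limit $\ell(z)=\lim\|x_n-z\|$, the sequence $(x_n)_{n\in\mathbb N}$ is bounded, and $\sum_n\delta_n<+\infty$. Since $\Delta_n(z)\le2\|x_n-z\|\,\delta_n$, we obtain

$$\varepsilon^2\sum_n\big(\|r_n\|^2+\|s_n\|^2\big)\le\sum_n\Delta_n(z)<+\infty.\tag{3.8}$$

Hence $r_n\to0$, $s_n\to0$, and $x_n-y_n=\gamma_n(r_n+s_n)\to0$. In turn, (3.4) shows that $g_1(y_n)\to0$ and $g_2(x_n)\to0$.

(i): Let $x$ be a weak sequential cluster point of $(x_n)_{n\in\mathbb N}$, say $x_{k_n}\rightharpoonup x$. Then $y_{k_n}\rightharpoonup x$, so weak lower semicontinuity gives $g_1(x)=g_2(x)=0$, i.e., $x\in G$. Passing to the limit in $\|x_{k_n}-z\|^2=\|x_{k_n}-x\|^2+2\langle x_{k_n}-x\mid x-z\rangle+\|x-z\|^2$, we get

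$$(\forall z\in G)\quad\ell(z)^2=\ell(x)^2+\|x-z\|^2.\tag{3.9}$$

So $x$ is the unique minimizer of $\ell$ on $G$. There is consequently only one weak sequential cluster point, and $x_n\rightharpoonup x$.

(ii)&(iii): These follow from (3.8), because $\nabla f_2(x_n)-\nabla f_2(x)=r_n$ by Proposition 3.1(ii), and $\|y_n-x_n\|\le2\beta(\|r_n\|+\|s_n\|)$.

(iv): For $z\in G$, (3.9) and (3.7) give $\ell(x)\le\ell(z)\le\|x_n-z\|+\tau_n$. Taking the infimum over $z$, we find that

$$\ell(x)-\tau_n\le d_G(x_n)\le\|x_n-x\|.$$

Hence $d_G(x_n)$ and $\|x_n-x\|$ have the same limit $\ell(x)$, which proves the equivalence.

(iv)(a): Suppose that $G$ contains the closed ball of center $z$ and radius $\rho>0$. Whenever $\|h\|\le\rho$, (3.5) gives

$$0\le\Delta_n(z+h)=\Delta_n(z)-2\langle x_n-y_n\mid h\rangle.$$

Therefore $2\rho\|x_n-y_n\|\le\Delta_n(z)$. By (3.6) and (3.8), $\sum_n\|x_{n+1}-x_n\|<+\infty$. So $(x_n)_{n\in\mathbb N}$ converges strongly, necessarily to $x$.

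(iv)(b)&(c): In case (b), apply Condition 3.2 to $y_n\rightharpoonup x$ and $\partial f_1(y_n)\ni s_n-u\to-u\in\partial f_1(x)$. In case (c), apply it to $x_n\rightharpoonup x$ and $\nabla f_2(x_n)\to\nabla f_2(x)$. Since $x_n-y_n\to0$, in both cases a subsequence of $(x_n)_{n\in\mathbb N}$ converges strongly to $x$. Thus $\lim\|x_n-x\|=\ell(x)=0$. $\square$

**REMARK 3.4** (Origin of the ingredients). The ingredients are individually known. Our contribution is the way they are combined.

- (i) The functions $g_1$ and $g_2$ are the Bregman-like distance $R$ and the Taylor distance $T$ of Bredies and Lorenz, and Proposition 3.1(i) is essentially [3, Lemma 2]. They are used there to derive strong and linear convergence of the exact, unrelaxed iteration from the descent of the objective. A reduction to a shared minimizer is also used in composite sampling; see [11] and [12, Lemma 5.12].
- (ii) Lemma 2.2 is the Baillon–Haddad inequality [1] with one of the two points at a minimizer. Its proof condenses the textbook argument of [14, Theorem 2.1.5].
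- (iii) The lower bound in (3.5) is the fixed-metric case of [8, Eq. (4.12)], where it comes from firm nonexpansiveness and the fixed point characterization of solutions.
- (iv) Absorbing the errors into their tails is a standard device for quasi-Fejér sequences, on which see [4]. Identity (3.9) is Opial's argument [15]. The use of a ball in (iv)(a) is classical for Fejér sequences [2, Proposition 5.10].

**REMARK 3.5** (Comparison with the proofs at full strength). The proofs in [9, 10] go through a general convergence theorem for compositions of averaged operators, which is not needed here. The proof of [8, Theorem 4.1] is closer to ours. Even after its metric is fixed, it contains the following steps that the argument above avoids.

- (i) To apply it to Problem 1.1, one imports the sum rule, the maximal monotonicity of $\partial f_1$, and the Baillon–Haddad theorem. Section 2 is all the preparation required here.
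- (ii) It runs two perturbed recursions: one on distances, for boundedness, and one on squared distances, for summability. The single recursion (3.7) gives both, and no expression containing an error is ever squared.
- (iii) It places weak cluster points in $G$ by using twice the weak-strong sequential closedness of the graph of a maximal monotone operator. Here this is read off (3.4), by lower semicontinuity.
- (iv) It uses four propositions on quasi-Fejér sequences [8, Propositions 3.3–3.6], and it has to check that the solution set is closed. Here the one identity (3.9) gives both the uniqueness of the weak cluster point and the criterion on $d_G$.

On the other hand, [5, 8, 10] treat general monotone inclusions, with variable metrics in [8] and overrelaxations in [10]. We make no claim about those extensions.

**REMARK 3.6** (Comparison with the proof by descent). For the exact, unrelaxed iteration in finite dimension, [6, Theorem 3.3] combines a distance estimate, based on the Baillon–Haddad theorem, with a second series of estimates showing that $(f_1+f_2)(x_n)$ decreases to the optimal value. This second step has no counterpart in the proof above, and its conclusion can fail for (3.2). For instance, if $f_1$ is the indicator function of $\{0\}$ and $\lambda_n\equiv1$, then $x_{n+1}=a_n$, so $f_1(x_{n+1})=+\infty$ whenever $a_n\neq0$.

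The summability of the objective gaps obtained in [6] is nonetheless a by-product of our proof, at the points $y_n$. Indeed, the equality in (3.5), Lemma 2.2, and (3.4) give

$$\Delta_n(z)\ge2\varepsilon g_1(y_n)+(\varepsilon^2/\beta)\,g_2(x_n),$$

while (2.3) gives $g_2(y_n)\le g_2(x_n)+\|y_n-x_n\|\,\|r_n\|+\|y_n-x_n\|^2/(2\beta)$. Under the hypotheses of Theorem 3.3, it therefore follows from (3.8) that

$$\sum_n\big((f_1+f_2)(y_n)-\min(f_1+f_2)\big)<+\infty.\tag{3.10}$$

A related statement, for a different error model and under the assumption $\sum_n(1-\lambda_n)<+\infty$, is [7, Theorem 2.7(v)].

## REFERENCES

Where an arXiv identifier is given, statement and equation numbers refer to the arXiv version.

[1] J.-B. BAILLON AND G. HADDAD, *Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

[2] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

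[3] K. BREDIES AND D. A. LORENZ, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl., 14 (2008), pp. 813–837; arXiv:0709.1598.

[4] P. L. COMBETTES, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, D. Butnariu, Y. Censor, and S. Reich, eds., Elsevier, Amsterdam, 2001, pp. 115–152.

[5] P. L. COMBETTES, *Solving monotone inclusions via compositions of nonexpansive averaged operators*, Optimization, 53 (2004), pp. 475–504.

[6] P. L. COMBETTES, *La méthode du gradient proximé*, arXiv:2503.14479, 2025.

[7] P. L. COMBETTES, S. SALZO, AND S. VILLA, *Consistent learning by composite proximal thresholding*, Math. Program., 167 (2018), pp. 99–127; arXiv:1504.04636.

[8] P. L. COMBETTES AND B. C. VŨ, *Variable metric forward-backward splitting with applications to monotone inclusions in duality*, Optimization, 63 (2014), pp. 1289–1318; arXiv:1206.6791.

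[9] P. L. COMBETTES AND V. R. WAJS, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[10] P. L. COMBETTES AND I. YAMADA, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., 425 (2015), pp. 55–70; arXiv:1407.5100.

[11] Y. T. LEE, R. SHEN, AND K. TIAN, *Structured logconcave sampling with a restricted Gaussian oracle*, in Proc. 34th Conference on Learning Theory, Proc. Mach. Learn. Res. 134, 2021.

[12] L. LIU AND S. CHEWI, *A proximal gradient algorithm for composite log-concave sampling*, arXiv:2605.12461, 2026.

[13] J.-J. MOREAU, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[14] YU. NESTEROV, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[15] Z. OPIAL, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.
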